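\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{mechanism}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\title{Facility Location Problems with Overbooking:\\ One Extra Seat and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n=mk$ agents on a line share $m\ge2$ facilities of capacity $k$, every deterministic, anonymous, and truthful mechanism has approximation ratio $\Omega(n)$ for the Social Cost (SC).
We ask what happens if the mechanism may overbook each facility by $t$ seats, $1\le t<k$, while the optimum keeps capacity $k$.
With $\lambda=\frac{k}{t+1}$, we give a deterministic, anonymous, and truthful mechanism whose ratio is $O(\lambda\min\{m,\lambda\})$ for the SC and at most $2$ for the Maximum Cost.
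Thus one extra seat makes the ratio independent of $m$, and a fraction $\varepsilon$ of extra seats makes it $O(\varepsilon^{-2})$.
Every deterministic, anonymous, and truthful mechanism has SC ratio at least $\lambda-1$, so a constant ratio requires a constant fraction of extra seats.
Our mechanism is also envy-free and continuous.
Among deterministic truthful mechanisms with these two properties, we prove that the best SC ratio is $\Theta(\lambda\min\{m,\lambda\})$, and that it is $\varepsilon^{-2}+O(\varepsilon^{-1})$ for $t=\floor{\varepsilon k}$ and large $k$ and $m$.
For $m\ge3$, no mechanism in this class has a bounded ratio against an optimum that also uses the extra seats.
\end{abstract}

\section{Introduction}

Mechanism Design studies how to make a collective decision from information held by self-interested agents.
A mechanism is \emph{truthful} if lying never pays, and its \emph{approximation ratio} measures how far its outcome can be from the optimum.
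In the $m$-Facility Location Problem ($m$-FLP), the agents report positions on a line and each wants to be served nearby \cite{PT}.
In the $m$-Capacitated Facility Location Problem ($m$-CFLP), a facility serves a limited number of agents, so the mechanism also decides who goes where \cite{Aziz}.

Auricchio, Wang, and Zhang \cite{AWZ} showed that if $n=mk$ agents exactly fill $m$ facilities of capacity $k$, then deterministic, anonymous, and truthful mechanisms with bounded ratio exist for every $m$.
They also showed that the best such ratio for the Social Cost is about $n/2$.
Their lower bound rests on a single misplaced agent: two crowds sit at two points, and one of them has one member too many for its facilities.
A school or a clinic would simply add a chair.
This suggests the question we study.
\emph{How many extra seats does a truthful mechanism need in order to compete with the optimum that has none?}

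\paragraph{Our Contribution.}
We let each facility serve $k+t$ agents, with $1\le t\le k-1$, and compare with the optimum for capacity $k$.
All mechanisms are deterministic. We set
\[
\lambda=\frac{k}{t+1},\qquad
L=\min\Big\{m,\ceil{\tfrac{k-1}{t}}\Big\},\qquad
r=\min\Big\{\floor{\tfrac{m-1}{2}},\floor{\tfrac{k-2}{t}}\Big\}.
\]

First, we introduce the Propagating Pool Mechanism (PPM).
It is anonymous, and no coalition can misreport so that all its members gain.
Its ratio is at most $(L+1)\lambda+1$ for the Social Cost (SC) and at most $2$ for the Maximum Cost (MC).
In particular, one extra seat gives an SC ratio of $O(k^2)$, and $\floor{\varepsilon k}\ge1$ extra seats give $O(\varepsilon^{-2})$, whatever the number of agents and facilities.

We then prove two lower bounds for the SC.
(i) Every anonymous mechanism has ratio at least $\lambda-1$.
Hence anonymous truthful mechanisms achieve a constant ratio exactly when $t=\Omega(k)$.
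(ii) If $r\ge1$, every truthful mechanism that is \emph{envy-free} (each agent is sent to a closest facility) and \emph{continuous} (the facilities move continuously with the reports) has ratio at least $\frac{rk-t-1}{t+2}$.
This class contains the PPM and the three mechanisms proposed in \cite{AWZ}.
Within it, the PPM is optimal up to a constant factor for all $m$, $k$, and $t$.
The best ratio in the class is quadratic in $1/\varepsilon$, with leading constant $1$, when $t=\floor{\varepsilon k}$ and $k$ and $m$ are large.
For arbitrary anonymous truthful mechanisms, a gap of order $\min\{m,\lambda\}$ remains between our bounds.

Finally, we show that the choice of benchmark matters.
For $m\ge3$, if the optimum may use the same seats as the mechanism, then a single spare seat rules out a bounded ratio for truthful, envy-free, and continuous mechanisms.
Table \ref{tab} collects the bounds for overbooked facilities.

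\begin{table}[t]
\centering
\begin{tabular}{@{}l|ccc|c@{}}
\toprule
 & \multicolumn{3}{c|}{\textbf{Social Cost}} & \textbf{MC}\\
 & \textbf{LB} & \textbf{LB*} & \textbf{UB} & \textbf{UB}\\
\midrule
$t=0$ \cite{AWZ} & $\Omega(n)$ & -- & $O(n)$ & $2$\\
$1\le t<k$ & $\lambda-1$ & $\Omega(\lambda\min\{m,\lambda\})$ & $O(\lambda\min\{m,\lambda\})$ & $2$\\
$t=\floor{\varepsilon k}$ & $\Omega(\varepsilon^{-1})$ & $\varepsilon^{-2}-O(\varepsilon^{-1})$ & $\varepsilon^{-2}+O(\varepsilon^{-1})$ & $2$\\
\bottomrule
\end{tabular}
\caption{Bounds for deterministic truthful mechanisms with capacity $k+t$, against the optimum with capacity $k$. LB holds for anonymous mechanisms, and LB* for envy-free and continuous ones. The last row assumes $\varepsilon\le\frac12$, $k\ge\varepsilon^{-2}$, and $m\ge\frac4\varepsilon+2$.}
\label{tab}
\end{table}

\paragraph{Related works.}
For the $m$-FLP, deterministic, anonymous, and truthful mechanisms have a linear SC ratio when $m=2$ and an unbounded one when $m\ge3$ \cite{FT}.
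Recent progress on more than two uncapacitated facilities uses randomization \cite{AMS,Jia}.
The capacitated model is due to Aziz et al.\ \cite{Aziz}.
Walsh \cite{Walsh} studied which capacities are compatible with truthfulness, anonymity, and Pareto optimality.

The closest work is \cite{AWZ}.
Its Propagating Median Mechanism (PMM) and Propagating InnerPoint Mechanism prevent overload by reflecting each facility across an agent to obtain a bound on the next facility.
Reflection already appears in the Extended Endpoint Mechanism of \cite{Aziz}.
We borrow this propagation, and our bound $\lambda-1$ adapts the two-point instance of \cite{AWZ}.
The new ingredients are a look-ahead rule that pools the extra seats of several facilities, and a connectedness argument for the quadratic lower bound.

The Extended Ranking Mechanisms of \cite{ERM} put facilities at fixed percentiles, as in \cite{Sui}, and are analyzed in a Bayesian setting.
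They are feasible only if the total spare capacity covers the range between the first and last percentile.
With one facility in each block of $k$ agents, this means roughly $(m-2)k$ extra seats in total.
Comparing a truthful mechanism that has augmented capacities with the unaugmented optimum is an idea of Caragiannis et al.\ \cite{Car}, who assign agents to facilities whose positions are given.
We know of no earlier analysis of this kind for the $m$-CFLP.

\section{Preliminaries}

In this section, we describe the framework and the properties of mechanisms that we use.
The agents' positions form a vector $\vec x\in\mathbb R^n$.
The \emph{rank} of an agent is its place in the left-to-right order, with ties broken by name, and $x_i$ denotes the position of rank $i$.

\paragraph{The $m$-CFLP with overbooked facilities.}
Let $m\ge2$, $n=mk$, and $1\le t\le k-1$.
A mechanism $f$ returns positions $y_1\le\dots\le y_m$ and assigns at most $k+t$ agents to each facility.
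We set $y_0=-\infty$ and $y_{m+1}=+\infty$.
An agent's cost is the distance from its true position to the facility it is assigned to.
The SC is the sum of these costs and the MC is their maximum.

The benchmarks $SC_{opt}$ and $MC_{opt}$ are the optimal values for capacity $k$.
Both are attained by giving one facility to each \emph{block} $I_j$, which consists of the agents of ranks $(j-1)k+1,\dots,jk$ \cite{AWZ}.
With $g_{j,l}=x_{(j-1)k+l+1}-x_{(j-1)k+l}$ and $D_j=x_{jk}-x_{(j-1)k+1}$, it follows that
\begin{equation}\label{eq:opt}
SC_{opt}=\sum_{j=1}^m\sum_{l=1}^{k-1}\min\{l,k-l\}\,g_{j,l},
\qquad MC_{opt}=\frac12\max_j D_j .
\end{equation}
The ratio $ar_{SC}(f)$ is the least $\rho$ such that $SC_f\le\rho\,SC_{opt}$ on every instance, and $ar_{MC}(f)$ is defined likewise.

\paragraph{Mechanism Design Framework.}
A mechanism is \emph{truthful} if no agent can lower its cost by changing its report.
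It is \emph{Group Strategyproof} (GSP) if no coalition can misreport so that every member's cost strictly decreases.
This implies truthfulness, and it is weaker than the strong GSP property considered in \cite{AWZ}.
We also use the following properties.
\begin{itemize}
\item \emph{Anonymity}: the distance from an agent's report to its facility depends only on that report and on the multiset of the other reports.
\item \emph{Envy-freeness}: every agent is assigned to a facility that is closest to its report.
\item \emph{Continuity}: $(y_1,\dots,y_m)$ is a continuous function of the reports.
\end{itemize}
Under either anonymity or envy-freeness, truthful agents at the same position have the same cost.

\section{The $m$-CFLP with Overbooked Facilities}

In this section, we present our mechanism and then the lower bounds.

\subsection{The Propagating Pool Mechanism}

The PMM moves a facility away as soon as it would attract one agent from the preceding block.
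The next facility may then have to move as well, and so on to the end of the line.
With overbooking, $d$ facilities at a common point can absorb $dt$ additional agents.
The PPM exploits this by moving a facility only until it has joined enough later facilities.

\begin{mechanism}[Propagating Pool Mechanism (PPM)]
Fix an offset $a\in\{1,\dots,t\}$.
The pivot of block $I_j$ is $p_j=x_{(j-1)k+a+1}$.
Let $F(z)$ be the number of reports, and $N(z)$ the number of pivots, that are at most $z$.
The mechanism selects sites $u_1<\dots<u_S$ as follows.
\begin{enumerate}
\item[(i)] The first site is $u_1=p_1$.
\item[(ii)] Let $u$ be the latest site and $h=N(u)$. If $h=m$, stop. Otherwise, the next site is the smallest admissible point, where $w$ is admissible if
\begin{equation}\label{eq:adm}
N(w)>h\quad\text{and}\quad F\Big(\frac{u+w}{2}\Big)\ge hk+a-(N(w)-h)\,t .
\end{equation}
\item[(iii)] With $h_0=0$ and $h_s=N(u_s)$, the facilities $h_{s-1}+1,\dots,h_s$ are placed at $u_s$.
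\item[(iv)] Let $c_0=0$ and $c_S=n$. For $1\le s<S$, let $b_s=\frac{u_s+u_{s+1}}2$ and $c_s=\min\{F(b_s),h_sk+a\}$. The agents of ranks $c_{s-1}+1,\dots,c_s$ are divided as evenly as possible among the facilities at $u_s$.
\end{enumerate}
\end{mechanism}

The functions $F$ and $N$ are non-decreasing and right-continuous, so the admissible points form a closed half-line.
It is contained in $[p_{h+1},\infty)$, where $p_{h+1}>u$.
It contains $2p_{h+1}-u$, because $F(p_{h+1})>hk+a$.
Hence the next site exists and
\begin{equation}\label{eq:range}
p_{h_s+1}\le u_{s+1}\le 2p_{h_s+1}-u_s .
\end{equation}

\begin{example}
Let $k=4$ and $t=a=1$. Put two agents at $0$ and all others at $1$.
The first site is $0$.
The point $1$ is admissible if and only if $2\ge5-(m-1)$.
For $m=3$ it is not, and the two remaining facilities are pushed to $2$.
For $m\ge4$, the remaining facilities stay at $1$ and every agent has cost zero.
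\end{example}

\begin{theorem}\label{thm:feas}
The PPM assigns at most $k+t$ agents to each facility. It is envy-free, anonymous, and continuous.
\end{theorem}

\begin{proof}
For $s<S$ we have $p_{h_s}\le u_s<p_{h_s+1}$, so $(h_s-1)k+a<F(u_s)\le h_sk+a$.
Thus $c_s\ge F(u_s)>c_{s-1}$.
Also $c_{S-1}\le(m-1)k+a<n$, so step (iv) is well defined.

Let $d=h_s-h_{s-1}$ be the number of facilities at $u_s$.
We have $c_s\le h_sk+a$ and $c_{s-1}\ge h_{s-1}k+a-dt$.
The second inequality follows from \eqref{eq:adm} if $s>1$, and from $a\le t$ if $s=1$.
So at most $d(k+t)$ agents are assigned to $u_s$.

For $s<S$, the agents of rank at most $c_s$ lie at or to the left of $b_s$.
The other agents lie at or to the right of $b_s$.
This is clear if $c_s=F(b_s)$.
Otherwise their positions are at least $p_{h_s+1}$, which is at least $b_s$ by \eqref{eq:range}.
Hence every agent is assigned to a closest site.
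Since the sites depend only on the multiset of reports, the PPM is also anonymous.

For continuity, we check that $y_1=p_1$ and that, for $j\ge2$,
\[
y_j=\max\Big\{y_{j-1},\ \min_{j\le l\le m}\max\big\{p_l,\ 2x_{(j-1)k+a-(l-j+1)t}-y_{j-1}\big\}\Big\},
\]
where $x_i=-\infty$ for $i\le0$.
If $p_j>y_{j-1}$, then $N(y_{j-1})=j-1$ and the minimum is exactly the smallest admissible point.
If $p_j\le y_{j-1}$, then facilities $j-1$ and $j$ share a site, and the term $l=j$ is at most $y_{j-1}$.
So the formula holds in both cases, and it is continuous in the reports.
\end{proof}

The position of a site may depend on agents many blocks ahead of it.
We show that this creates no opportunity to manipulate.

\begin{theorem}\label{thm:gsp}
The PPM is GSP, hence truthful.
\end{theorem}

\begin{proof}
Toward a contradiction, suppose that every member of a coalition gains from a joint misreport.
We mark with a prime the objects computed from the manipulated input.
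By envy-freeness, each member is assigned to a site that is strictly closer to its true position than every site of the truthful run.

Let $s$ be the first index at which the two lists of sites differ.
If $s>1$, let $u$ be their common $(s-1)$-th site.
If $s=1$, let $u=-\infty$ and $h=0$, and call $w$ admissible when $N(w)>0$.
No member is assigned to one of the first $s-1$ sites.
Hence $w'=u'_s$ exists, and every member is assigned to a site at or to the right of $w'$.
It follows that both the report and the true position of every member exceed $u$.
So $N(u)=N'(u)=h<m$, and $w=u_s$ exists as well.

Suppose that $w'>w$.
Every member strictly prefers a point of $[w',\infty)$ to $w$, so its true position exceeds $w$.
Therefore $F'\ge F$ on $(-\infty,w]$, and $N'(w)\ge N(w)$.
Then $w$ is admissible in the manipulated run, contradicting the minimality of $w'$.

Suppose that $w'<w$.
A member who reports at most $w'$ is assigned to a site at most $w'$, and hence to $w'$ itself.
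It strictly prefers $w'$ to $w$, so its true position is less than $w$.
Thus every agent who reports at most $w'$, member or not, has a true position less than $w$.
Choose $z\in[w',w)$ at least as large as all these true positions.
Then $F(z)\ge F'(w')$, and so $N(z)\ge N'(w')>h$.

If $s>1$, the $c'_{s-1}$ agents assigned to the first $s-1$ sites in the manipulated run are not members.
Their true positions are therefore at most $\frac{u+w'}2\le\frac{u+z}2$, and
\[
F\Big(\frac{u+z}{2}\Big)\ge c'_{s-1}\ge hk+a-(N'(w')-h)t\ge hk+a-(N(z)-h)t .
\]
So, for every $s$, the point $z<w$ is admissible in the truthful run. This contradicts the minimality of $w$.
\end{proof}

To bound the cost, we charge the displacement of each facility to an earlier block.

\begin{theorem}\label{thm:ub}
For every offset $a\in\{1,\dots,t\}$, it holds $ar_{MC}(\mathrm{PPM})\le2$ and
\[
ar_{SC}(\mathrm{PPM})\le\max\Big\{\frac{Lk}{a+1}-1,\ \frac{k}{t-a+1}+1\Big\}.
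\]
For $a=t+1-\ceil{\frac{t+1}{L+1}}$, this gives $ar_{SC}(\mathrm{PPM})\le(L+1)\lambda+1$.
\end{theorem}

\begin{proof}
By step (iii), $y_j\ge p_j$ for every $j$.
Suppose that $y_j>p_j$. Then $y_j$ is not the first site.
Let $u$ be the preceding site, and set $h=N(u)$, $i=j-h\ge1$, and $b=\frac{u+y_j}2$.

Every $w\in[p_j,y_j)$ satisfies $N(w)\ge j$ and is not admissible, so $F(\frac{u+w}2)<hk+a-it$.
Letting $w$ increase to $y_j$, we obtain
\[
x_{hk+a-it}\ge b>u\ge p_h .
\]
The rank $hk+a-it$ thus exceeds the rank of $p_h$, which gives $it\le k-2$.
Since also $i\le m-1$, we have $i\le L-1$.
This rank is at most $hk$, because $a\le t$.
So it belongs to block $I_h$, and every agent of $I_j$ lies at or to the right of $b$.
In particular,
\begin{equation}\label{eq:charge}
y_j-p_j\le y_j-b=b-u\le x_{hk+a-it}-p_h=\sum_{l=a+1}^{k+a-it-1}g_{h,l}.
\end{equation}

By envy-freeness, an agent of $I_j$ at position $x$ has cost at most $|x-y_j|$.
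If $y_j=p_j$ or $x\ge y_j$, this is at most $D_j$.
Otherwise $b\le x<y_j$, and it is at most $D_h$ by \eqref{eq:charge}.
Hence $ar_{MC}(\mathrm{PPM})\le2$.

For the SC, we have
\[
SC_{\mathrm{PPM}}\le\sum_{j=1}^m\sum_{x\in I_j}|x-p_j|+k\sum_{j=1}^m(y_j-p_j).
\]
Apply \eqref{eq:charge} to the positive terms of the last sum.
Each pair $(h,i)$ is used at most once, since $j=h+i$.
Let $W$ be the resulting coefficient of a gap $g_{h,l}$.
By \eqref{eq:opt}, it suffices to bound $W/l$ and $W/(k-l)$.

If $l\le a$, then $W=l$. Hence $W/l=1$ and $W/(k-l)\le\frac{k}{k-a}\le\frac{k}{t-a+1}$.

If $l>a$, then $W=k-l+k\nu$, where $\nu\le L-1$ is the number of values of $i$ charged to this gap.
Hence $W/l\le\frac{Lk}{a+1}-1$.
If $\nu\ge1$, some charged $i$ is at least $\nu$, so the range of the sum in \eqref{eq:charge} gives
\[
k-l\ge\nu t-a+1\ge\nu(t-a+1).
\]
The last inequality is equivalent to $(\nu-1)(a-1)\ge0$.
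Thus $W/(k-l)\le1+\frac{k}{t-a+1}$, which also holds when $\nu=0$.

Finally, the stated offset lies in $\{1,\dots,t\}$ and satisfies $t-a+1\ge\frac{t+1}{L+1}$ and $a+1\ge\frac{L(t+1)}{L+1}$.
Substituting these inequalities gives the last claim.
\end{proof}

Since $k\ge t+1$, we have $\ceil{\frac{k-1}t}\le\frac{k+t-2}{t}\le2\lambda$.
So the PPM has SC ratio at most $2\lambda^2+\lambda+1$ for every $m$.
For $t=\floor{\varepsilon k}\ge1$, this is at most $4\varepsilon^{-2}$.

\subsection{Lower Bounds for the Approximation Ratio}

We first explain how to remove unwanted facilities from a family of instances.
Consider a mechanism with finite SC ratio.
Suppose that some agents stay in a fixed bounded interval $J$ and that the benchmark can serve them with $m-g$ facilities.
Let the other agents form $g$ non-empty \emph{remote groups} at $D,2D,\dots,gD$, each of which fits in one facility of the benchmark.
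The optimal cost is bounded independently of $D$, and hence so is every agent's cost.
For large $D$, each remote group therefore has its own facility.
Then $y_{m-g+1}$ exceeds any prescribed constant, and the agents in $J$ use only $y_1,\dots,y_{m-g}$.
We always take $D$ large enough for this.

\begin{theorem}\label{thm:anon}
Every deterministic mechanism $f$ that is anonymous or envy-free satisfies $ar_{SC}(f)\ge\max\{1,\lambda-1\}$.
\end{theorem}

\begin{proof}
We may assume that the ratio is finite.
Take $k$ distinct positions in $[0,1]$ and $m-1$ remote groups of size $k$.
The first $k$ agents share one facility, so the ratio is at least $1$.

Now let $q=t+1$. We may assume $q<k$.
Put $k+q$ agents at $0$ and $k-q$ agents at $1$, and add $m-2$ remote groups of size $k$.
The optimal cost is at most $q$.
The agents at $0$ need both $y_1$ and $y_2$, and they have a common cost $d$, so $|y_1|=|y_2|=d$.
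The SC is then at least $(k+q)d+(k-q)|1-d|\ge k-q$.
\end{proof}

The stronger bound needs two lemmas.
Both concern a deterministic, truthful, envy-free, and continuous mechanism, with any capacities.
Both also hold with left and right exchanged.
The first is a version of the uncompromising property of single-facility rules \cite{BJ}.

\begin{lemma}\label{lem:freeze}
Let one agent move continuously to the right from $\xi_0$ to $\xi_1$.
Suppose that initially $y_j=p<\xi_0$, and that $y_{j+1}>2\xi_1-p$ throughout the move.
Then $y_j=p$ throughout the move.
\end{lemma}

\begin{proof}
Write $y_j(\xi)$ for the position of facility $j$ when the agent reports $\xi$.
The set $T=\{\xi\in[\xi_0,\xi_1]:y_j(\xi)=p\}$ is closed and non-empty.
If $\xi\in T$, then $p<\xi$ and $p$ is strictly closer to $\xi$ than $y_{j+1}(\xi)$ is.
By continuity, for $\xi'\in[\xi_0,\xi_1]$ near $\xi$, the point $y_j(\xi')$ is less than both $\xi$ and $\xi'$, and it is the unique facility position closest to $\xi'$.
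So the agent is served there when it reports $\xi'$.
Truthfulness at $\xi$ and at $\xi'$ gives
\[
\xi-p\le\xi-y_j(\xi')\qquad\text{and}\qquad \xi'-y_j(\xi')\le\xi'-p .
\]
Hence $y_j(\xi')=p$. So $T$ is also open in $[\xi_0,\xi_1]$, and it is the whole interval.
\end{proof}

\begin{lemma}\label{lem:end}
Let $0<\delta<\frac18$.
Move a non-empty set of agents from $\delta$ to $\frac14$ by finitely many continuous single-agent moves to the right.
Suppose that, at all times, every agent has cost at most $\frac18$ and $y_{j+1}\ge\frac78$.
Then $y_j\ge\delta$ in the initial instance.
\end{lemma}

\begin{proof}
Suppose that initially $y_j=p<\delta$.
The agents at $\delta$ have cost at most $\frac18$, so $p>-\frac18$.
Then $2\cdot\frac14-p<\frac78$, and Lemma \ref{lem:freeze} applies to every move.
At the end we still have $y_j=p<\frac18$ and $y_{j+1}\ge\frac78$.
The agents at $\frac14$ then have cost greater than $\frac18$, a contradiction.
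\end{proof}

The idea of the next proof is to slide a group that is too large for one facility between two heavy crowds.
Near the left crowd, the middle facility cannot be to the left of the group.
Near the right crowd, it cannot be to the right of the group.
So at some moment it is exactly on the group, and then one of the crowds must give up a facility.

\begin{theorem}\label{thm:lb}
Assume that $r=\min\{\floor{\frac{m-1}2},\floor{\frac{k-2}t}\}\ge1$.
Every deterministic, truthful, envy-free, and continuous mechanism $f$ satisfies
\[
ar_{SC}(f)\ge\frac{rk-t-1}{t+2}.
\]
\end{theorem}

\begin{proof}
Let $\rho=ar_{SC}(f)$ be finite. By Theorem \ref{thm:anon}, $\rho\ge1$.
Set $q=t+1$ and $\delta=\frac1{16k\rho}$.
We use $m-2r-1$ remote groups of size $k$ and keep the other $(2r+1)k$ agents in $[0,1]$.
These agents use only $y_1,\dots,y_{2r+1}$.
Since $rt\le k-2$, we have
\begin{equation}\label{eq:cap}
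(r-1)(k+t)<rk-q .
\end{equation}
Thus $rk-q$ agents cannot be served by fewer than $r$ facilities.

\textbf{A path of instances.}
Start with $rk-q$ agents at $0$, $k+q$ agents at $z=\delta$, and $rk$ agents at $1$. Then proceed in three stages.
\begin{enumerate}
\item Slide the middle group from $z=\delta$ to $z=\frac12$.
\item Keeping $z=\frac12$, repeat $q$ times: slide one agent from $1$ to $\frac12$, and then one agent from $\frac12$ to $0$.
\item Slide the middle group, which again has $k+q$ agents, from $z=\frac12$ to $z=1-\delta$.
\end{enumerate}
At all times there are at least $k+q$ agents at $z$, and at least $rk-q$ agents at each of $0$ and $1$.
Let $\mu=\min\{z,1-z\}$.
Serve the first $r$ blocks at $0$, the next block at $z$, and the following $r$ blocks at $1$.
Then at most $q+1$ agents have a positive cost, and each pays at most $\mu$.
Hence, along the whole path,
\begin{equation}\label{eq:path}
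SC_{opt}\le(q+1)\mu .
\end{equation}

\textbf{The ends of the path.}
In the initial instance, take $k$ of the agents at $\delta$.
Move them to $\frac14$ in rounds, where each round advances them one after another by the same amount, at most $\delta$.
These $k$ agents always lie in an interval of length $\delta$.
So the optimal cost stays at most $q\delta+k\delta\le2k\delta$, and every agent's cost stays at most $2k\delta\rho=\frac18$.
By \eqref{eq:cap}, at least $r$ of $y_1,\dots,y_{2r+1}$ are then within $\frac18$ of $1$, so $y_{r+2}\ge\frac78$.
Lemma \ref{lem:end} shows that $y_{r+1}\ge z$ at the start of the path.
The mirrored argument shows that $y_{r+1}\le z$ at its end.

\textbf{The crossing.}
By continuity, some instance on the path has $y_{r+1}=z$.
By envy-freeness, all agents at $z$ are then served at $z$.
There are more than $k+t$ of them, so $y_r=z$ or $y_{r+2}=z$.

If $y_r=z$, at most $r-1$ facilities lie to the left of $z$.
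By \eqref{eq:cap}, some agent at $0$ has cost at least $z$, and hence all agents at $0$ do.
If $y_{r+2}=z$, at most $r-1$ of $y_1,\dots,y_{2r+1}$ lie to the right of $z$, and all agents at $1$ have cost at least $1-z$.
In both cases $SC_f\ge(rk-q)\mu$.
Comparing with \eqref{eq:path} concludes the proof.
\end{proof}

Together, the bounds determine the best ratio in this class.

\begin{theorem}\label{thm:tight}
Let $\rho^*$ be the infimum of $ar_{SC}$ over deterministic, truthful, envy-free, and continuous mechanisms.
For all $m\ge2$ and $1\le t\le k-1$,
\[
\tfrac1{12}\,\lambda\min\{m,\lambda\}\le\rho^*\le4\,\lambda\min\{m,\lambda\}.
\]
If $0<\varepsilon\le\frac12$, $k\ge\varepsilon^{-2}$, $m\ge\frac4\varepsilon+2$, and $t=\floor{\varepsilon k}$, then $\rho^*=\varepsilon^{-2}+O(\varepsilon^{-1})$, with an absolute implied constant.
The PPM attains both upper bounds.
\end{theorem}

\begin{proof}
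The upper bound in the display follows from Theorems \ref{thm:feas}--\ref{thm:ub}, since $L\le2\min\{m,\lambda\}$ and $\lambda\ge1$.
If $\lambda<2$ or $m=2$, the lower bound follows from Theorem \ref{thm:anon}.
Otherwise $\floor{\frac{m-1}2}\ge\frac m4$ and $\floor{\frac{k-2}t}\ge\frac{k-1}t-1\ge\lambda-1\ge\frac\lambda2$.
As $\frac k{t+2}\ge\frac23\lambda$, Theorem \ref{thm:lb} gives $\rho^*\ge\frac16\lambda\min\{m,\lambda\}-1$.
Averaging this with $\rho^*\ge1$ proves the lower bound.

Under the further assumptions, $\frac tk$, $\frac{t+1}k$, and $\frac{t+2}k$ lie in $[\varepsilon-\varepsilon^2,\varepsilon+2\varepsilon^2]$.
Their reciprocals therefore equal $\varepsilon^{-1}+O(1)$.
Moreover $\frac kt\le\frac2\varepsilon\le\floor{\frac{m-1}2}$, so $L$ and $r$ also equal $\varepsilon^{-1}+O(1)$.
The bounds of Theorems \ref{thm:ub} and \ref{thm:lb} are then both $\varepsilon^{-2}+O(\varepsilon^{-1})$.
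\end{proof}

\section{The $m$-CFLP with Spare Capacity}

We now let the optimum use the same seats as the mechanism.
In this section, both have $m$ facilities of capacity $c$, and there are $n$ agents.
For $n=mc$, the PMM is truthful, envy-free, and continuous, and its ratio is bounded \cite{AWZ}.
The crossing argument shows that this combination does not survive the removal of one agent.

\begin{theorem}\label{thm:spare}
Let $m\ge3$ and $c+m\le n<mc$.
No deterministic, truthful, envy-free, and continuous mechanism has a finite SC or MC ratio against the optimum with capacity $c$.
\end{theorem}

\begin{proof}
Since $MC\le SC\le n\cdot MC$, it suffices to consider the SC.
Suppose that the ratio is $\rho<\infty$, and note that $\rho\ge1$.
Let $\delta=\frac1{16c\rho}$ and $K=2c\rho+1$.

The range of $n$ lets us split the agents into a middle group of size $c+1$, two groups of sizes $\alpha,\beta\in\{1,\dots,c-1\}$, and $m-3$ remote groups with sizes in $\{1,\dots,c\}$.
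The first three groups will stay in $[-K,K+1]$.
We may thus assume that they use only $y_1,y_2,y_3$, and that $y_4>2K+2$.
Let $P(z)$ be the instance with $\alpha$ agents at $0$, the middle group at $z$, and $\beta$ agents at $1$.

Starting from $P(\delta)$, move $c$ of the middle agents to $\frac14$ in rounds of length at most $\delta$, as before.
The remaining middle agent can share a facility with the agents at $0$, so the optimal cost stays at most $2c\delta$.
Hence every cost is at most $\frac18$, and the agents at $1$ force $y_3\ge\frac78$.
By Lemma \ref{lem:end}, $y_2\ge\delta$ in $P(\delta)$.
Symmetrically, $y_2\le1-\delta$ in $P(1-\delta)$.
So $y_2=z$ in $P(z)$ for some $z\in(0,1)$.
All $c+1$ middle agents are then served at $z$, which implies $y_1=z$ or $y_3=z$.

If $y_3=z$, move the $\beta$ agents from $1$ to $K+1$, one at a time.
By Lemma \ref{lem:freeze}, $y_3$ stays at $z$, so these agents end with cost at least $K$.
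The other $\alpha+c+1\le2c$ non-remote agents lie in $[0,1]$ and fit in two facilities.
So the optimal cost is at most $2c$, contradicting $K>2c\rho$.
If $y_1=z$, move the $\alpha$ agents from $0$ to $-K$ and argue in the same way.
\end{proof}

For $m\ge3$, Theorem \ref{thm:spare} covers $n=mc-1$ whenever $c\ge2$.
It also covers $n=mk$ and $c=k+t$ for all $1\le t\le k-1$.
So the benchmark in Theorem \ref{thm:tight} cannot be replaced by the optimum with capacity $k+t$.

\section{Conclusion and Future Works}

We studied how overbooking affects deterministic truthful mechanisms for $mk$ agents and $m$ facilities on a line, measured against the optimum with capacity $k$.
One extra seat per facility removes the dependence of the SC ratio on $m$.
For anonymous mechanisms, a constant fraction of extra seats is necessary and sufficient for a constant ratio.
Among envy-free and continuous mechanisms, the best ratio is $\Theta(\lambda\min\{m,\lambda\})$, and the Propagating Pool Mechanism achieves this order.

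Theorems \ref{thm:lb} and \ref{thm:spare} use both envy-freeness and continuity, and we make no claim about them without these assumptions.
In particular, it remains open whether an anonymous truthful mechanism outside this class can achieve ratio $O(\lambda)$ for every $m$.
It would also be interesting to extend pooling to facilities with different capacities.

\end{document}
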